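# A short proof that Harmonic Greedy Triplets recovers evolutionary trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The HGT/FP algorithm of Csűrös (2002) reconstructs an evolutionary tree with $n$ leaves in $\mathcal O(n^2)$ time and $\mathcal O(n)$ work space, without being told any parameter of the model. Sequences of polynomial length suffice, and for almost all trees so do sequences of polylogarithmic length. We give a short, self-contained proof of this theorem, for the same algorithm and with no loss in the bound. We show deterministically that the algorithm succeeds whenever every pairwise similarity is estimated within a small additive error. One union bound then gives the theorem.

## 1 Introduction

Why does a greedy algorithm that never revises a decision recover a large tree from short sequences? Such sequences give reliable distances only between nearby leaves. One must therefore show that the algorithm can always find a step that uses nearby leaves alone, and that the meaning of "nearby" does not deteriorate as the tree grows. Csűrös (2002, Theorem 4) established this for Harmonic Greedy Triplets with the Four-Point Condition (HGT/FP). His proof divides triplets of leaves into three classes and uses separate tail estimates for triplets and for quartets. It imports its hardest step, the existence of a usable triplet, from a case analysis of Csűrös and Kao (2001).

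This paper simplifies the proof in two ways. First, it replaces the probabilistic analysis of triplets and quartets by a single condition on pairs of leaves. Second, it replaces the case analysis by one observation: if two balls centered at the ends of a path cover the path, then some edge of the path has an endpoint in each ball. Section 2 describes the algorithm and Section 3 contains the proof, which relies on no outside result. Section 4 examines the theorem's hypothesis on the distance estimator.

### 1.1 Evolutionary trees and tree metrics

The *topology* $\Psi$ of an evolutionary tree is an unrooted tree with $n\ge3$ labeled leaves, whose internal nodes have degree three. A *tree metric* assigns positive lengths to its edges. We write $D_{xy}$ for the length of the path between nodes $x$ and $y$, and call $S_{xy}=e^{-D_{xy}}$ their *similarity*. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest edge lengths, and put
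$$S_0=e^{-D_{\max}},\qquad S_1=1-e^{-D_{\min}}.$$

The *branches* at an internal node are the three components left by deleting it. The *depth* $\varrho$ is the least integer such that, after any one edge is removed, each of its endpoints can still reach a leaf of $\Psi$ in at most $\varrho$ steps. Thus
$$\text{every branch at an internal node } o \text{ contains a leaf } w \text{ with } D_{ow}\le(\varrho+1)D_{\max}. \tag{1}$$

### 1.2 Efficient reconstruction

Erdős et al. (1999a, 1999b) showed that depth, rather than diameter, can be made to govern the required sequence length, and gave polynomial-time algorithms that achieve this. The Fast-HGT algorithm of Csűrös and Kao (2001) takes quadratic time but needs a bound on the edge lengths as input. HGT/FP removes that input.

Later algorithms with guarantees of this kind include those of King et al. (2003), Gronau et al. (2012), and Zhang et al. (2019). The last of these orders the leaves by a minimum spanning tree and lets the quartets below a diameter threshold vote on each insertion. These works analyze different algorithms, so they do not yield the theorem about HGT/FP. We know of no proof of that theorem other than the original one.

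Our proof keeps the original plan of induction on insertions, and it borrows several ingredients from Csűrös and Kao (2001):

- Property (3) below is their Lemma 3.1.
- Our Lemma 3 plays the role of their Lemma 3.5, and the estimates (8) are versions of their Corollary 2.4.
- One of their subcases chooses a node near the middle of a path, as our covering argument may do.

Their proof of Lemma 3.5 treats internal and pendant edges separately, and divides the internal case into three subcases. Our Lemma 3 needs one choice and one calculation. The stability of the four-point test is a standard fact, used by Erdős et al. (1999a). Additive control of pairwise correlations is also a familiar device; see Cryan et al. (1998).

### 1.3 Regular estimators

The input of the algorithm is a symmetric matrix of estimates $\hat D_{uv}\in(-\infty,\infty]$, computed from sequences of length $\ell$ at the leaves. Put $\hat S_{uv}=e^{-\hat D_{uv}}\ge0$. The estimator is *$(a,b)$-regular* if, for all distinct leaves $u,v$,
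$$
\begin{aligned}
\mathbb P\{\hat S_{uv}\le(1-\epsilon)S_{uv}\}&\le a\,e^{-b\ell\epsilon^2S_{uv}^2} &&(0<\epsilon<1),\\
\mathbb P\{\hat S_{uv}\ge(1+\epsilon)S_{uv}\}&\le a\,e^{-b\ell\epsilon^2S_{uv}^2} &&(\epsilon>0).
\end{aligned} \tag{2}
$$

*Remark.* These are the inequalities (11) of Csűrös (2002), written for similarities. They are displayed there with $0<\epsilon<1$ in both lines. However, Lemma 5 of that paper needs the second line for arbitrarily large $\epsilon$, and its Lemmas 2 and 4 are stated for all $\epsilon>0$. Section 4 shows that (2) is the right reading: the standard estimators satisfy it, and the theorem would be false for every algorithm if the second line were restricted to $\epsilon<1$.

### 1.4 Recovering the topology one leaf at a time

As in Waterman et al. (1977), we grow a tree $\Psi^*$ on a subset of the leaves. The other leaves are *missing*. To *insert* a missing leaf on an edge is to subdivide the edge and join the leaf to the new node.

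We call $\Psi^*$ *correct* if it is the subtree of $\Psi$ spanned by its leaves, with the nodes of degree two suppressed. Its nodes are then nodes of $\Psi$, and each of its edges $e$ stands for a path $P_e$ in $\Psi$. A leaf $w$ *hangs from* $e$ if the node of $P_e$ nearest to $w$ is an inner node of $P_e$.

Since $\Psi$ is binary, the inner nodes of these paths are exactly the places where the rest of $\Psi$ attaches to the spanned subtree. Hence a correct $\Psi^*$ has the following properties.

- **(T1)** Only missing leaves hang from edges. Each missing leaf hangs from exactly one edge, and inserting it there keeps $\Psi^*$ correct.
- **(T2)** A missing leaf hangs from $e$ if and only if, at each internal endpoint of $e$, it lies in the branch of $\Psi$ that contains the other endpoint.

## 2 The HGT/FP algorithm

Everything in this section is due to Csűrös (2002) and Csűrös and Kao (2001). We omit the edge lengths that HGT/FP also computes, since none of its decisions depends on them.

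### 2.1 Relevant pairs and the four-point condition

Each internal node $z$ of $\Psi^*$ stores the triplet of leaves $\mathrm{def}(z)$ that created it. This triplet has one leaf in each branch at $z$. For a leaf $z$, put $\mathrm{def}(z)=\{z\}$.

Let $e=z_1z_2$ be an edge of $\Psi^*$. The pair $\langle e,uvw\rangle$ is *relevant* if $w$ is missing, $u\in\mathrm{def}(z_1)$, $v\in\mathrm{def}(z_2)$, and $u,v$ lie on opposite sides of $e$. The algorithm uses such a pair by inserting $w$ on $e$ and setting $\mathrm{def}(z)=uvw$ for the new node $z$. Then $z$ shares $u$, $v$ and $w$ with its three respective neighbors. The initial star has the same property, so at all times
$$\mathrm{def}(z_1)\cap\mathrm{def}(z_2)\ne\emptyset\quad\text{for every edge } z_1z_2 \text{ of }\Psi^*. \tag{3}$$

A relevant pair $\langle e,uvw\rangle$ is tested at each internal endpoint $z$ of $e$. Write $\mathrm{def}(z)=xyy'$, where $x$ is in the branch containing the other endpoint. The test is the relaxed four-point condition (Buneman 1971; Bandelt and Dress 1986):
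$$\hat D_{wx}+\hat D_{yy'}<\min\{\hat D_{wy}+\hat D_{xy'},\ \hat D_{wy'}+\hat D_{xy}\}. \tag{4}$$
A relevant pair that passes its tests is *good*. Neither relevance nor goodness changes as long as $e$ remains an edge and $w$ remains missing.

### 2.2 Greedy selection

Define the *score* of a triplet by
$$H_{uvw}=\bigl(S_{uv}^{-1}+S_{uw}^{-1}+S_{vw}^{-1}\bigr)^{-1}=\bigl(e^{D_{uv}}+e^{D_{uw}}+e^{D_{vw}}\bigr)^{-1}.$$
This is one third of the harmonic mean of its similarities. The *estimated score* $\hat H_{uvw}$ is defined in the same way from $\hat S$, and is zero if one of the three estimates is zero.

The algorithm keeps an array $\mathcal R$, indexed by the leaves and initially empty. To *offer* a pair $\langle e,uvw\rangle$ is to store it in $\mathcal R[w]$ if that entry is empty or has a smaller estimated score. Ties may be broken arbitrarily.

> **Algorithm HGT/FP**
>
> 1. Fix any leaf $u$, and choose $v,w$ to maximize $\hat H_{uvw}$. Start with the star on $u,v,w$, whose center stores $uvw$. Offer all good pairs on its three edges.
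> 2. While some leaf is missing:
>    - (a) Take a pair $\langle e,uvw\rangle$ of largest estimated score in $\mathcal R$. Fail if there is none.
>    - (b) Insert $w$ on $e$, and store $uvw$ at the new node.
>    - (c) Erase all entries of $\mathcal R$ whose edge is $e$.
>    - (d) Offer all good pairs on the three new edges.
> 3. Return $\Psi^*$.

**Theorem 1.** *HGT/FP takes $\mathcal O(n^2)$ time and $\mathcal O(n)$ work space.*

*Proof.* At each internal node $z$, record which leaf of $\mathrm{def}(z)$ lies beyond each incident edge. An insertion updates these records in constant time. They allow the at most nine candidate pairs for a given edge and missing leaf to be listed and tested in constant time. So Step 1 takes $\mathcal O(n^2)$ time, and each of the $n-3$ passes through Step 2 takes $\mathcal O(n)$ time. Only $\Psi^*$, its records, and $\mathcal R$ are stored. ∎

## 3 Statistical efficiency of the algorithm

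The analysis uses three numbers, none of which the algorithm knows:
$$\lambda=(\varrho+2)D_{\max}+\ln6,\qquad \sigma=e^{-2\lambda}=\frac{S_0^{2\varrho+4}}{36},\qquad \eta=\frac{S_1\sigma^2}{2}.$$
In the three lemmas below we assume that
$$|\hat S_{uv}-S_{uv}|\le\eta\quad\text{for all distinct leaves }u,v. \tag{5}$$

Call a triplet *strong* if its estimated score is at least $1.1\sigma$, and call a pair strong if its triplet is. Call $\Psi^*$ *sound* if it is correct and all its stored triplets are strong. We show that the algorithm preserves soundness, in three steps.

1. The leaves of a strong triplet are close together.
2. A strong pair is tested correctly.
3. A strong pair that gives a correct insertion always exists.

**Lemma 1.** *For every triplet $uvw$,*
$$H_{uvw}\ge1.2\sigma\ \Longrightarrow\ uvw\text{ is strong}\ \Longrightarrow\ e^{D_{uv}}+e^{D_{uw}}+e^{D_{vw}}\le e^{2\lambda}. \tag{6}$$
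*In particular, the leaves of a strong triplet are within $2\lambda$ of one another.*

*Proof.* The partial derivatives of $h=(1/x+1/y+1/z)^{-1}$ on the positive orthant are $(h/x)^2$, $(h/y)^2$ and $(h/z)^2$. Their sum is at most $1$, because $h/x+h/y+h/z=1$. As $h$ extends continuously by zero to the boundary, (5) gives $|\hat H_{uvw}-H_{uvw}|\le\eta<0.1\sigma$. Both implications follow, the last inequality in (6) being $H_{uvw}\ge\sigma$. ∎

**Lemma 2.** *If $\Psi^*$ is sound, then a strong relevant pair $\langle e,uvw\rangle$ is good if and only if $w$ hangs from $e$.*

*Proof.* Let $z$ be an internal endpoint of $e$. The strong triplets $uvw$ and $\mathrm{def}(z)$ share a leaf. Hence the six distances among the leaves in (4) are at most $4\lambda$, and the six similarities are at least $\sigma^2$. By (5), each of these similarities has relative error at most $\epsilon=S_1/2$. The six errors $\hat D-D$ therefore lie in a common interval of length
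$$\ln\frac{1+\epsilon}{1-\epsilon}<-\ln(1-2\epsilon)=D_{\min}.$$

Exactly one leaf of $\mathrm{def}(z)$ lies in the same branch of $\Psi$ at $z$ as $w$. With true distances, the sum in (4) that pairs $w$ with this leaf is smaller than the other two by at least $2D_{\min}$. It thus remains strictly smallest with estimated distances. So (4) holds exactly when $w$ lies in the branch containing the other endpoint of $e$. Now apply (T2). ∎

The next lemma explains why the triplets do not deteriorate. The two old leaves of a new triplet need only half of the allowance $e^{2\lambda}$ in (6), and the new leaf needs only a third.

**Lemma 3.** *If $\Psi^*$ is sound and some leaf is missing, then there is a strong relevant pair $\langle e,uvw\rangle$ such that $w$ hangs from $e$.*

*Proof.* By (T1), some edge $e=z_1z_2$ has a path $P_e$ with an inner node. Among the leaves of $\mathrm{def}(z_1)$ on $z_1$'s side of $e$, let $u$ be nearest to $z_1$. Choose $v$ in the same way for $z_2$. Then
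$$P_e\text{ is contained in the path from }u\text{ to }v. \tag{7}$$
We claim that
$$D_{uz_1}\le\lambda,\qquad D_{vz_2}\le\lambda,\qquad e^{D_{uv}}\le\tfrac12e^{2\lambda}. \tag{8}$$

Unless $u=z_1$, the triplet $\mathrm{def}(z_1)$ has a second leaf $u'$ on the same side, and $2D_{uz_1}\le D_{uu'}\le2\lambda$. The same argument applies to $v$. For the last inequality, take $t\in\mathrm{def}(z_1)\cap\mathrm{def}(z_2)$ by (3). By symmetry, assume that $t$ is on $z_2$'s side. Then $\mathrm{def}(z_1)=uu't$, and the choices of $v$ and $u$ give $D_{uv}\le D_{ut}\le D_{u't}$. By (6),
$$2e^{D_{uv}}\le e^{D_{ut}}+e^{D_{u't}}\le e^{2\lambda},$$
which proves (8).

Consider the closed balls of radius $\lambda$ around $u$ and $v$. By (7) and (8), they cover $P_e$, the first contains $z_1$, and the second contains $z_2$. So some edge of $P_e$ has one endpoint in the first ball and its other endpoint in the second. At least one of these endpoints is an inner node of $P_e$; call it $o$. It is within $\lambda+D_{\max}$ of both $u$ and $v$.

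By (1), the branch at $o$ that avoids $P_e$ contains a leaf $w$ with $D_{ow}\le(\varrho+1)D_{\max}$. This leaf hangs from $e$, so $\langle e,uvw\rangle$ is relevant. Both $D_{uw}$ and $D_{vw}$ are at most $\lambda+(\varrho+2)D_{\max}=2\lambda-\ln6$. Consequently,
$$e^{D_{uv}}+e^{D_{uw}}+e^{D_{vw}}\le\Bigl(\frac12+\frac16+\frac16\Bigr)e^{2\lambda}=\frac1{1.2\sigma},$$
and $uvw$ is strong by (6). ∎

**Theorem 2.** *If (5) holds, then HGT/FP returns $\Psi$.*

*Proof.* We show by induction that $\Psi^*$ is always sound.

Let $u$ be the leaf fixed in Step 1. Applying (1) at its neighbor gives a triplet containing $u$ whose distances are at most $2(\varrho+1)D_{\max}\le2\lambda-\ln36$. Its score is at least $12\sigma$, so it is strong, and hence so is the triplet that Step 1 selects. Every star on three leaves is correct, so the first tree is sound.

Suppose that all trees so far have been sound and that a leaf is missing. Let $\langle e,uvw\rangle$ be the pair given by Lemma 3. It is good by Lemma 2, so it was offered when $e$ was created, after which $\mathcal R[w]$ held a strong pair.

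The entry $\mathcal R[w]$ has held a strong pair ever since. Offers cannot lower its estimated score. Nor can it have been erased: throughout this time $w$ hung from $e$ alone, so by Lemma 2 any strong pair in $\mathcal R[w]$ had edge $e$, and $e$ has not been subdivided.

Step 2(a) therefore selects a strong good pair. By Lemma 2, its missing leaf hangs from its edge. By (T1), the next tree is sound. ∎

We now obtain Theorem 4 of Csűrös (2002).

**Theorem 3.** *Let $D$ be a tree metric on a topology $\Psi$ with $n$ leaves, let $\hat D$ be an $(a,b)$-regular estimator of $D$, and let $0<\delta<1$. HGT/FP returns $\Psi$ with probability at least $1-\delta$ whenever*
$$\ell\ \ge\ 4\cdot36^4\cdot\frac{\ln\frac a\delta+2\ln n}{b\,S_0^{8\varrho+16}\,S_1^2}. \tag{9}$$

*Proof.* Apply (2) with $\epsilon=\eta/S_{uv}$. If $\epsilon\ge1$, the first line is not needed, because $\hat S_{uv}\ge0$. We get
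$$\mathbb P\{|\hat S_{uv}-S_{uv}|>\eta\}\le2a\,e^{-b\ell\eta^2}.$$
Thus (5) fails with probability at most $an^2e^{-b\ell\eta^2}$, which is at most $\delta$ by (9). Apply Theorem 2. ∎

*Remark.* The original proof yields the same exponent $8\varrho+16$, with the slightly larger constant $81\cdot17^4$.

Fix $a$, $b$, and positive upper and lower bounds on the edge lengths, and take $\delta=1/n$. A rooted binary tree with no leaf at depth less than $\varrho$ has at least $2^\varrho$ leaves. So $\varrho\le\log_2n$, and the bound (9) is polynomial in $n$. Erdős et al. (1999a, 1999b) proved that $\varrho=\mathcal O(\log\log n)$ with probability $1-o(1)$ under the uniform and Yule–Harding distributions on topologies. For those trees the bound is polylogarithmic.

## 4 The regularity assumption

This section is not needed for Theorem 3. It justifies the remark in §1.3.

### 4.1 Empirical tree metrics are regular

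In the general Markov model, the $\ell$ sites are independent and identically distributed, over an alphabet of size $r\ge2$. Let $\pi_{\min}>0$ be the least probability of a character at a leaf. For leaves $u,v$, let $\mathbf J$ be the $r\times r$ joint distribution of their characters, and let $\hat{\mathbf J}$ be the matrix of observed frequencies.

The Jukes–Cantor distance (in its symmetric submodel), the LogDet distance, and the paralinear distance have similarities $S_{uv}=F(\mathbf J)$, where $F(\mathbf J)$ is respectively
$$\max\Bigl\{0,\frac{r\operatorname{tr}\mathbf J-1}{r-1}\Bigr\},\qquad|\det\mathbf J|,\qquad\frac{|\det\mathbf J|}{\sqrt{\prod_i\mathbf J_{i\cdot}\,\mathbf J_{\cdot i}}}.$$
Here $\mathbf J_{i\cdot}$ and $\mathbf J_{\cdot i}$ are the row and column sums. If one of them vanishes, the third function may be given any value in $[0,1]$. The empirical estimate is $\hat S_{uv}=F(\hat{\mathbf J})$. For LogDet, Csűrös (2002) takes $\ell\ge r$ and divides this estimate by $\prod_{k=1}^{r-1}(1-k/\ell)$.

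**Proposition 4.** *These estimators satisfy (2), with $a$ and $b$ depending only on $r$ and, in the paralinear case, on $\pi_{\min}$.*

*Proof.* Let $\Delta$ be the largest absolute value of an entry of $\hat{\mathbf J}-\mathbf J$. The first two functions are Lipschitz on joint distributions. The third is Lipschitz where $\Delta\le\pi_{\min}/(2r)$, since all marginals there are at least $\pi_{\min}/2$. It also lies in $[0,1]$ everywhere, being the geometric mean of the absolute determinants of two stochastic matrices. The LogDet correction changes the estimate by $\mathcal O_r(1/\ell)$. In each case, then,
$$|\hat S_{uv}-S_{uv}|\le C(\Delta+1/\ell)$$
for a constant $C$ with the stated dependence.

By the inequality of Hoeffding (1963), a frequency in $\ell$ independent trials differs from its mean by at least $s$ with probability at most $2e^{-2\ell s^2}$. For $t\ge2C/\ell$, it follows that
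$$\mathbb P\{|\hat S_{uv}-S_{uv}|\ge t\}\le\mathbb P\{\Delta\ge t/(2C)\}\le2r^2e^{-\ell t^2/(2C^2)}.$$
For $0<t<2C/\ell$, the last expression exceeds $8e^{-2}>1$, so it is still an upper bound. Take $t=\epsilon S_{uv}$. ∎

### 4.2 The upper tail is needed for large $\epsilon$

Suppose that both lines of (2) were required only for $\epsilon<1$. Let $m\ge3$ and $n=m^2+1$. Take two caterpillar trees with unit edge lengths on the leaves $0,\dots,n-1$, with metrics $D$ and $D'$. Place leaf $i$ in position $i$ in the first tree, and in position $mi\bmod n$ in the second. Any two leaves are at least $m$ positions apart in one of the trees, so $\max\{D_{uv},D'_{uv}\}\ge m$. In particular, the topologies differ.

For either tree, let the estimator return $\min\{D_{uv},D'_{uv}\}$ when $\ell\le e^{2m}\ln2$, and the true distance otherwise. It errs only on pairs with $S_{uv}\le e^{-m}$, and only when $2e^{-\ell\epsilon^2S_{uv}^2}\ge1$ for all $0<\epsilon<1$. So it is $(2,1)$-regular in the restricted sense.

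The two trees thus give identical input up to a length exponential in $m$. But both have $\varrho\le2$, so the theorem with $\delta=1/3$ would promise recovery at a length $\mathcal O(\log n)$. No algorithm working from the estimated distances can achieve this for both trees when $m$ is large.

## 5 Concluding remarks

The proof uses two features of the harmonic mean. It is Lipschitz in the similarities, so control of pairs gives control of triplets. Its reciprocal is a sum, so a stored triplet pays for two paths across an incident edge, while the next triplet needs only one. The second feature gives the factor $\frac12$ in (8), which absorbs both the new leaf and the estimation error.

Theorem 2 does not refer to a model of evolution. It therefore also applies to dependent sites or slightly biased estimators, whenever the uniform bound (5) can be established for them.
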